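# THE COST OF FIXING THE MULTIPLIER IN REGULARIZED ROBUST LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust least-squares criterion of Sayed, Nascimento, and Cipparrone is solved by a search over a scalar multiplier. Recursive implementations skip the search and fix the multiplier in advance. We determine how much worst-case cost this adds. For nonnegative convex uncertainty bounds, the best of $k$ real multipliers placed at Chebyshev nodes is within a factor $\frac14(1+\sec\frac{\pi}{2k+2})^2$ of the optimum, and no other preset real multipliers give this guarantee. For one source of uncertainty in factored form, taking real parts at $k$ *complex* multipliers achieves $\sec^2\frac{\pi}{4k+1}$, while no $k$ affine estimators can guarantee less than $\sec^2\frac{\pi}{4k+3}$ on all models. For $k=1$ the optimal factor is exactly $4/3$. For a sum of $K$ independent factored sources, one linear estimator achieves $(3+2\sqrt2)/4$ for every $K$. Any fixed smaller factor requires, on some models, a number of affine estimators that is exponential in $K$.

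**Key words.** Least-squares, regularization, robustness, min-max, linear estimator, complex multiplier.

**AMS subject classifications.** 15A60, 65K10, 90C47, 41A44.

## 1. INTRODUCTION.

Sayed, Nascimento, and Cipparrone [1] account for uncertain data in a least-squares design by minimizing

$$V(x)=x^TQx+\max_{\|y\|\le\phi(x)}(Ax-b+Hy)^TW(Ax-b+Hy),\tag{1.1}$$

where $Q>0$, $W\ge0$, and $\phi$ is a nonnegative convex function. Put $\omega=\|H^TWH\|$. For $\lambda>\omega$, let $x^o(\lambda)$ minimize

$$J(x,\lambda)=x^TQx+(Ax-b)^TW(\lambda)(Ax-b)+\lambda\phi^2(x),\tag{1.2}$$

where $W(\lambda)=W+WH(\lambda I-H^TWH)^{-1}H^TW$. Extending [2, 3], they reduce the minimization of (1.1) to a search along the curve $x^o(\lambda)$.

The outcome of the search depends on $b$. The robust solution is therefore nonlinear in the measurements, even when every $x^o(\lambda)$ is linear in them. Sayed's robust filter [4] obtains linear recursions by replacing the search with a preset value $\lambda=(1+\alpha)\omega$, commonly with $\alpha=1/2$. This raises a question: *how much is lost by fixing one multiplier, or a few, before the measurements arrive, and could other linear estimators do better?*

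We give three answers, all in terms of the cost $V$.

First, for general $\phi$, we find the exact worst-case loss of every finite set of real multipliers, and the optimal set of each size (Thm. 3.3). The best single choice is $\alpha=1$, with factor

$$\rho_*=\frac{3+2\sqrt2}{4}\approx1.457.$$

The choice $\alpha=1/2$ has factor $1.866$.

Second, for uncertainties in factored form, it pays to evaluate the formula for $x^o(\lambda)$ at a complex $\lambda$ and keep the real part. One such multiplier gives the factor $4/3$, which no affine estimator improves on all models. For any prescribed factor, complex multipliers need at most one more estimator than the fewest affine estimators that suffice on all models (Thm. 3.5).

Third, with several independent sources of uncertainty, $\rho_*$ is a threshold. One linear estimator attains it, and going below it can require exponentially many (Thm. 3.7).

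We know of no published guarantee for a preset multiplier in (1.1). The standard comparison between a sum of two norms and its quadratic version, familiar from Hilbert space interpolation [6], gives the factor 2 for $\alpha=1$. Foucart and Liao [7] study the choice of a regularization parameter for a different criterion, the recovery error. Grids of size $O(\varepsilon^{-1/2})$, with problem-dependent constants, are known for approximating solution paths [8]. For a single estimator, our question is a minimal projection problem. Constants of the form $(1+\sqrt N)/2$ occur in that subject [9], and Ameur and Cwikel [10] found $2/\sqrt3$ as the $K$-divisibility constant of a Hilbert couple. Other borrowed ideas are credited where they are used. The lower bounds and the longer calculations are placed in the appendices.

## 2. PROBLEM FORMULATION.

All data are real, $\|\cdot\|$ is the Euclidean or spectral norm, and $\omega>0$. Write $\hat V=\min_xV(x)$.

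A *bank* of size $k$ is a list of estimators $x_1,\dots,x_k$ that is fixed before the measurements are seen. It *achieves the factor* $\rho$ if

$$\min_{1\le j\le k}V(x_j)\le\rho\,\hat V\quad\text{for all measurements.}\tag{2.1}$$

For $k=1$ no selection is needed. For $k>1$, lower bounds under (2.1) apply to every method of selection, and hence to all piecewise affine estimators with $k$ pieces.

### 2.1. A Special Case: Uncertainties in Factored Form.

Perturbations $[\,\delta A\ \ \delta b\,]=HS[\,E_a\ \ E_b\,]$ with $\|S\|\le1$ correspond to $\phi(x)=\|E_ax-E_b\|$; see [1, Sec. 2.2]. In this case

$$x^o(\lambda)=\big[Q+\lambda E_a^TE_a+A^TW(\lambda)A\big]^{-1}\big[A^TW(\lambda)b+\lambda E_a^TE_b\big].\tag{2.2}$$

We call $\{A,Q,W,H,E_a\}$ the *model* and treat $\{b,E_b\}$ as measurements. Let $\rho_k$ be the supremum, over all models, of the infimum of the factors achieved by banks of $k$ affine estimators. The estimators may depend on the model in any way. All our lower bounds for factored models hold even with $E_b=0$.

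### 2.2. An Extension: Several Sources.

When $K$ sets of measurements are perturbed independently, as in data fusion [5], the cost becomes

$$V(x)=x^TQx+\sum_{l=1}^K\max_{\|y_l\|\le\phi_l(x)}\|A_lx-b_l+H_ly_l\|^2_{W_l}.\tag{2.3}$$

We assume $\omega_l=\|H_l^TW_lH_l\|>0$. Each source has its own multiplier $\lambda_l>\omega_l$, and $x^o(\lambda_1,\dots,\lambda_K)$ minimizes the corresponding sum of the terms in (1.2).

### 2.3. An Application: State Estimation.

Let $x_{i+1}=F_ix_i+G_iu_i$ be a nominal trajectory, and let $z_i$ be noisy observations of $C_ix_i$. Summing the robust measurement terms of [1, Sec. 2.3] over $K$ steps gives

$$\|x_0\|^2_{\Pi_0^{-1}}+\sum_{i=0}^{K-1}\Big(\|u_i\|^2_{Q_i^{-1}}+\max_{\|S_i\|\le1}\big\|z_{i+1}-C_{i+1}\big(x_{i+1}+M_iS_i(E_{f,i}x_i+E_{g,i}u_i)\big)\big\|^2_{R_{i+1}^{-1}}\Big).$$

If $C_{i+1}M_i\ne0$, this has the form (2.3) in the unknowns $\{x_0,u_i\}$. With preset multipliers it becomes an ordinary smoothing problem. By Thm. 3.7, the choice $\lambda_l=2\omega_l$ is then within $\rho_*$ of the min-max optimum, for every horizon.

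## 3. SOLUTION OF THE DESIGN PROBLEM.

We first express $V$ and $J$ as squared norms of the same vector. Comparing these norms turns the choice of multipliers into the problem of covering an interval.

### 3.1. The Cost as a Norm.

Let $\Gamma=\omega^{-1/2}W^{1/2}H$, so that $\|\Gamma\|=1$. For $v=\mathrm{col}\{v_1,v_2,v_3\}$ define

$$\nu(v)^2=\|v_1\|^2+\max_{\|y\|\le\|v_3\|}\|v_2+\Gamma y\|^2,$$

$$P_\mu=\mathrm{diag}\{I,\ I-\mu\Gamma\Gamma^T,\ \mu I\}=(1-\mu)P_0+\mu P_1.$$

For $0<\mu<1$, write $\|v\|_\mu^2=v^TP_\mu^{-1}v$. The matrix inversion lemma gives $W(\omega/\mu)=W^{1/2}(I-\mu\Gamma\Gamma^T)^{-1}W^{1/2}$. Hence, with

$$v(x)=\mathrm{col}\{Q^{1/2}x,\ W^{1/2}(Ax-b),\ \sqrt\omega\,\phi(x)\},$$

we have $V(x)=\nu(v(x))^2$ and $J(x,\omega/\mu)=\|v(x)\|_\mu^2$. Introduce also

$$\chi(t,\mu)=\frac{(1-t)^2}{1-\mu}+\frac{t^2}{\mu}=1+\frac{(t-\mu)^2}{\mu(1-\mu)},\qquad 0\le t\le1.$$

As a function of $\mu$, it decreases for $\mu<t$ and increases for $\mu>t$.

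The next proof shows that the unit ball of $\nu$ is the convex hull of two ellipsoids. Norms of this kind are used in [11].

**LEMMA 3.1.** *The function $\nu$ is a norm, and the following hold for $0<\mu<1$.*

*(a) $\nu(v)\le\|v\|_\mu$. Also, for all vectors $a_0,a_1$,*

$$\nu(P_0a_0+P_1a_1)^2\le\frac{a_0^TP_0a_0}{1-\mu}+\frac{a_1^TP_1a_1}{\mu}.$$

*(b) Given $v$ and a subspace $\mathcal U$, there are $t\in[0,1]$ and $u\in\mathcal U$ such that $v-P_tu\perp\mathcal U$ and $\max_{i=0,1}u^TP_iu\le\nu(v')^2$ for every $v'\in v+\mathcal U^\perp$.*

*(c) Given $v$, there is $t\in[0,1]$, independent of $\mu$, such that $\|v\|_\mu^2\le\chi(t,\mu)\,\nu(v)^2$.*

*Proof.* Let $\sigma(u)^2=\max_{i=0,1}u^TP_iu$. Then $\sigma$ is a norm, since $P_0+P_1>0$. We claim that

$$\nu(v)=\max_{\sigma(u)\le1}u^Tv.\tag{3.1}$$

Maximizing over $u_3$ leaves

$$u_1^Tv_1+u_2^Tv_2+\|v_3\|\big(1-\|u_1\|^2-u_2^T(I-\Gamma\Gamma^T)u_2\big)^{1/2},\qquad\|u_1\|^2+\|u_2\|^2\le1.$$

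The matrix $I-\Gamma\Gamma^T$ has a null vector. Moving $u_2$ along it leaves the square root unchanged, and one of the two directions does not decrease the linear term. We may thus assume $\|u_1\|^2+\|u_2\|^2=1$. The square root then equals $\|\Gamma^Tu_2\|$, so the expression is the maximum of $u_1^Tv_1+u_2^T(v_2+\Gamma y)$ over $\|y\|\le\|v_3\|$. This proves (3.1), and so $\nu$ is a norm.

Part (a) follows from (3.1), the bound $u^TP_\mu u\le\sigma(u)^2$, and the Cauchy–Schwarz inequality.

For (b), let $u$ maximize $2u^Tv-\sigma(u)^2$ over $\mathcal U$. The subgradient condition gives $t\in[0,1]$ with $v-P_tu\perp\mathcal U$ and $u^TP_tu=\sigma(u)^2$. Hence $\sigma(u)^2=u^Tv'\le\sigma(u)\nu(v')$.

For (c), apply (b) to the whole space, so that $v=P_tu$. For any $w$,

$$w^Tv\le\nu(v)\big[(1-t)(w^TP_0w)^{1/2}+t(w^TP_1w)^{1/2}\big]\le\nu(v)\,\chi(t,\mu)^{1/2}(w^TP_\mu w)^{1/2}.$$

Now take $w=P_\mu^{-1}v$. $\square$

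### 3.2. Real Multipliers.

Enlarge the set $\{v(x)\}$ by allowing the last coordinate to be any number $s\ge\sqrt\omega\,\phi(x)$. The enlarged set is convex. Since $\phi\ge0$, its point of least $\|\cdot\|_\mu$-norm is $v^o=v(x^o(\omega/\mu))$. The usual projection inequality gives $\langle v^o,v-v^o\rangle_\mu\ge0$ for every $v=v(x)$. Equivalently,

$$\|v^o-\tfrac12v\|_\mu\le\tfrac12\|v\|_\mu.$$

By Lemma 3.1(a), $\nu(v^o)\le\frac12\nu(v)+\frac12\|v\|_\mu$. In other words,

$$\sqrt{V(x^o(\lambda))}\le\tfrac12\sqrt{V(x)}+\tfrac12\sqrt{J(x,\lambda)}\quad\text{for every }x.\tag{3.2}$$

Take $x$ to be the minimizer of $V$. By Lemma 3.1(c), there is $t\in[0,1]$ such that

$$V(x^o(\omega/\mu))\le\tfrac14\Big(1+\sqrt{\chi(t,\mu)}\Big)^2\,\hat V\quad\text{for all }0<\mu<1.\tag{3.3}$$

To choose the multipliers, fix $0<\delta<\pi/2$ and use the coordinates

$$\mu(\theta)=\frac{1-\cos\theta}{2},\quad0<\theta<\pi;\qquad t(\vartheta)=\frac12\Big(1-\frac{\cos\vartheta}{\cos\delta}\Big),\quad\delta\le\vartheta\le\pi-\delta.\tag{3.4}$$

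These range over $(0,1)$ and $[0,1]$, respectively.

**LEMMA 3.2.** *$\chi(t(\vartheta),\mu(\theta))\le\sec^2\delta$ if and only if $|\vartheta-\theta|\le\delta$.*

*Proof.* We have $\chi-1=(\cos\vartheta/\cos\delta-\cos\theta)^2/\sin^2\theta$. This is at most $\tan^2\delta$ exactly when $\cos(\theta+\delta)\le\cos\vartheta\le\cos(\theta-\delta)$. For $\delta\le\vartheta\le\pi-\delta$, that is the stated condition. $\square$

### 3.3. Statement of the Result in the General Case.

**THEOREM 3.3 (Real Multipliers).** *Fix $\mu_1,\dots,\mu_k\in(0,1)$ and put $R^2=\max_{0\le t\le1}\min_j\chi(t,\mu_j)$.*

1. *For every problem (1.1) with $\phi$ nonnegative and convex, the bank $\{x^o(\omega/\mu_j)\}$ achieves the factor $\frac14(1+R)^2$.*
2. *No smaller factor holds for all such problems, even if $x$ is scalar and $\phi$ is piecewise linear.*
3. *$R\ge\sec\frac{\pi}{2k+2}$, with equality if and only if, up to order,*

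$$\mu_j=\sin^2\frac{j\pi}{2k+2},\qquad j=1,\dots,k.\tag{3.5}$$

*Proof.* Part 1 is (3.3), and part 2 is proved in Appendix A.1. Write $\mu_j=\mu(\theta_j)$. By Lemma 3.2, $R\le\sec\delta$ exactly when the intervals $[\theta_j-\delta,\theta_j+\delta]$ cover $[\delta,\pi-\delta]$. This requires $2k\delta\ge\pi-2\delta$. In the case of equality, the only covering is $\theta_j=2j\delta$. $\square$

For a single multiplier $\lambda=(1+\alpha)\omega$, the exact factor is thus

$$\tfrac14\Big(1+\sqrt{1+\max\{\alpha,1/\alpha\}}\Big)^2.$$

The best pair of multipliers is $\{4\omega/3,\,4\omega\}$, with factor $1.161$.

### 3.4. Uncertainties in Factored Form.

We now take the last block of $v(x)$ to be the vector $\sqrt\omega(E_ax-E_b)$. Then $v(x)=Bx-c$, where $B$ has full column rank, and (2.2) is the solution of

$$B^TP_\mu^{-1}(Bx-c)=0,\qquad\mu=\omega/\lambda.\tag{3.6}$$

We use this equation for nonreal $\mu$ as well, with transposes and no conjugation. The matrix $P_\mu$ is then invertible.

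Choose a real basis matrix $Z$ of $\mathcal U=\ker B^T$ such that

$$Z^TP_0Z=\mathrm{diag}(p_i),\qquad Z^TP_1Z=\mathrm{diag}(q_i),\qquad p_i+q_i=1.$$

Put $\Delta_i(s)=(1-s)p_i+sq_i$, which is nonzero for nonreal $s$. If $x$ solves (3.6), then $v=Bx-c$ lies in the complex span of $P_\mu Z$ and satisfies $Z^Tv=-Z^Tc$. Therefore

$$Bx-c=-P_\mu Z\,\mathrm{diag}(\Delta_i(\mu))^{-1}Z^Tc.\tag{3.7}$$

Taking $c=0$ shows that $B^TP_\mu^{-1}B$ is invertible, so (2.2) is well defined.

Lemma 3.1(b), applied to $v=-c$, gives $t\in[0,1]$ and $u=Zw$ with

$$-Z^Tc=\mathrm{col}\{\Delta_i(t)w_i\},\qquad\sum_ip_iw_i^2\le\hat V,\qquad\sum_iq_iw_i^2\le\hat V.\tag{3.8}$$

Only $t$ and $w$ depend on the measurements. We now show that one complex multiplier serves a whole interval of values of $t$. Define

$$\alpha_0=\frac{1+2\sqrt2\,\mathrm i}{3}.$$

**LEMMA 3.4.** *Let $0\le t_-<t_+\le1$ and $\kappa>0$, and put*

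$$\Phi(z)=\frac{t_-+\kappa z\,t_+}{1+\kappa z},\qquad\mu=\Phi(\alpha_0),\qquad m_-=\Phi(1/3),\qquad m_+=\Phi(3).$$

*If (3.8) holds with $t\in[t_-,t_+]$, then*

$$V\big(\mathrm{Re}\,x^o(\omega/\mu)\big)\le\max\{\chi(t_-,m_-),\chi(t_+,m_+)\}\,\hat V.$$

*Proof.* The number $\mu$ is nonreal. Let

$$\beta_{0i}=\mathrm{Re}\frac{1-\mu}{\Delta_i(\mu)},\qquad\beta_{1i}=\mathrm{Re}\frac{\mu}{\Delta_i(\mu)}.$$

By (3.7) and (3.8), the vector $v(\mathrm{Re}\,x^o(\omega/\mu))$ equals

$$r(t)=P_0Z\,\mathrm{col}\{\beta_{0i}\Delta_i(t)w_i\}+P_1Z\,\mathrm{col}\{\beta_{1i}\Delta_i(t)w_i\}.$$

With $w$ held fixed, $r$ is affine in $t$. Thus $\nu(r(t))\le\max_\pm\nu(r(t_\pm))$.

Let $(\tau,m)$ be either $(t_-,m_-)$ or $(t_+,m_+)$. Appendix B.1 proves the scalar inequality

$$\Delta_i(\tau)^2\Big[\frac{p_i\beta_{0i}^2}{1-m}+\frac{q_i\beta_{1i}^2}{m}\Big]\le\frac{(1-\tau)^2}{1-m}\,p_i+\frac{\tau^2}{m}\,q_i.\tag{3.9}$$

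Multiply by $w_i^2$ and sum over $i$. By Lemma 3.1(a), the left side is at least $\nu(r(\tau))^2$. By (3.8), the right side is at most $\chi(\tau,m)\hat V$. $\square$

The choice $t_-=0$, $t_+=1$, $\kappa=1$ covers all measurements. It gives $m_-=1/4$, $m_+=3/4$, and the factor $4/3$. Dividing $[0,1]$ into $k$ intervals gives the following result.

**THEOREM 3.5 (Uncertainties in Factored Form).** *Consider (1.1) with $\phi(x)=\|E_ax-E_b\|$.*

1. *On every model, the single linear estimator*

$$\mathrm{Re}\,x^o(\lambda),\qquad\lambda=\frac{4+2\sqrt2\,\mathrm i}{3}\,\|H^TWH\|,$$

*achieves the factor $4/3$.*

2. *Given $k\ge1$, let $\delta=\pi/(4k+1)$ and*

$$\vartheta_j=\delta\Big[4j+\frac12+\frac{k+1}{2k}\Big(\frac1{j+1}-\frac1{k+1-j}\Big)\Big],\qquad j=0,\dots,k.$$

*Using (3.4), put $t_j=t(\vartheta_j)$. For $j=1,\dots,k$, put $m_j=\mu(\vartheta_{j-1}+\delta)$ and*

$$\kappa_j=3\,\frac{m_j-t_{j-1}}{t_j-m_j},\qquad\lambda_j=\omega\,\frac{1+\kappa_j\alpha_0}{t_{j-1}+\kappa_j\alpha_0t_j}.$$

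*On every model, the bank $\{\mathrm{Re}\,x^o(\lambda_j)\}$ achieves the factor $\sec^2\delta$.*

3. *The optimal factors for affine banks satisfy*

$$\rho_1=\frac43,\qquad\sec^2\frac{\pi}{4k+3}\le\rho_k\le\sec^2\frac{\pi}{4k+1}.$$

*Proof.* Part 1 was just shown, since conjugate multipliers give the same real part. Part 2 follows from Lemma 3.4 and Appendix B.2. The lower bounds in part 3 are proved in Appendix C.1. $\square$

To guarantee the factor $\sec^2\delta$ on all models, it is thus necessary that $k\ge\frac{\pi}{4\delta}-\frac34$ and sufficient that $k\ge\frac{\pi}{4\delta}-\frac14$. For example, coming within one percent of the robust optimum takes exactly eight affine estimators.

Real multipliers cannot reach $4/3$, even when they are tuned to the model. The following statement is proved in Appendix A.2.

**PROPOSITION 3.6.** *For every $\rho<\rho_*$ there is a factored model with two unknowns on which no estimator $x^o(\lambda)$ with fixed real $\lambda>\omega$, and no fixed convex combination of such estimators, achieves the factor $\rho$.*

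### 3.5. Several Sources.

For the cost (2.3), stack $Q^{1/2}x$ with the blocks $\mathrm{col}\{W_l^{1/2}(A_lx-b_l),\sqrt{\omega_l}\,\phi_l(x)\}$. Both $V$ and $J$ are again squared norms, obtained by adding the squared norms of the blocks. The derivation of (3.2) is unchanged.

Applying Lemma 3.1(c) to each block, with $v_1$ absent, gives numbers $t_1,\dots,t_K$. Then (3.3) holds with $\max_l\chi(t_l,\omega_l/\lambda_l)$ in place of $\chi(t,\mu)$.

**THEOREM 3.7 (Several Sources).** *Consider the cost (2.3).*

1. *Let the $\phi_l$ be nonnegative and convex. The $k^K$ estimators $x^o(\lambda_1,\dots,\lambda_K)$, with each $\omega_l/\lambda_l$ taken from (3.5), achieve the factor $\frac14(1+\sec\frac{\pi}{2k+2})^2$. In particular, $x^o(2\omega_1,\dots,2\omega_K)$ achieves $\rho_*$ for every $K$. For factored sources, all these estimators are linear.*

2. *For every $1\le\rho<\rho_*$ and every even $K\ge2$, there is a model with $K$ factored sources on which every affine bank that achieves $\rho$ has size at least*

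$$\exp\big(10^{-4}(\rho_*-\rho)^4K\big).$$

*Proof.* Part 1 follows from the preceding remarks and Thm. 3.3. Part 2 is proved in Appendix C.2. $\square$

The last bound exceeds one. Hence, already for two sources, no affine estimator improves on the guarantee of the rule $\lambda_l=2\omega_l$. For fixed $1<\rho<\rho_*$, the two parts show that the smallest bank size that suffices on all factored models is $e^{\Theta(K)}$.

## 4. CONCLUDING REMARKS.

The search over the multiplier in [1] can be omitted at a cost that is bounded independently of the dimensions and the weights. With one factored source, the best guarantee for a single affine estimator comes from the formula of [1] at a complex multiplier. With several such sources, it comes from twice the lower limit of each multiplier.

These guarantees concern the design cost, and they do not by themselves bound the estimation error. For $k\ge2$, we have not determined the exact value of $\rho_k$ within the interval of Thm. 3.5.

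## Appendix A. Lower bounds for real multipliers.

### A.1. Proof of Theorem 3.3, part 2.

Take $A=W=H=1$, $b=0$, and for the moment $Q=0$. Then

$$\sqrt{V(x)}=|x|+\phi(x),\qquad J(x,1/\mu)=\frac{x^2}{1-\mu}+\frac{\phi^2(x)}{\mu}.$$

Let $t$ attain the maximum that defines $R$. Since $R>1$, it is not one of the $\mu_j$. Let $\mu_-<t<\mu_+$ be its nearest neighbors among the $\mu_j$. If one of them does not exist, omit it in what follows.

We have $\chi(t,\mu_\pm)=R^2$. Indeed, the minimum over $j$ is attained at a neighbor. If two neighbors gave different values, a small change in $t$ would increase the minimum.

Define the points

$$v_*=(1-t,\,t),\qquad v_\pm=\tfrac12v_*+\tfrac R2(1-\mu_\pm,\,\mu_\pm).$$

In the inner product with weights $1/(1-\mu_\pm)$ and $1/\mu_\pm$, the vector $v_*$ has norm $R$ and $(1-\mu_\pm,\mu_\pm)$ has norm 1. Hence $v_\pm$ is orthogonal to $v_\pm-v_*$.

Since $v_\pm$ has positive coordinates, the line through $v_*$ and $v_\pm$ has negative slope. Moreover, $v_\pm$ is the point of least weighted norm on or above that line.

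The coordinates of $v_\pm-v_*$ sum to $(R-1)/2>0$. The second coordinate of $v_+-v_*$ is positive, so $v_+$ lies to the left of $v_*$ on a line of slope below $-1$. The first coordinate of $v_--v_*$ is positive, so $v_-$ lies to the right on a line of slope above $-1$.

Let $\phi$ be the maximum of zero and the affine functions that describe these lines. It is convex and nonincreasing, and its graph contains $v_*$ and $v_\pm$. Therefore $x^o(1/\mu_\pm)$ is the abscissa of $v_\pm$, and

$$V(1-t)=1,\qquad V(x^o(1/\mu_\pm))=\tfrac14(1+R)^2.$$

The point $x^o(1/\mu)$ minimizes $\frac{\mu}{1-\mu}x^2+\phi^2(x)$, so it is nonnegative and nonincreasing in $\mu$. The other members of the bank thus lie beyond the abscissas of $v_\pm$, as seen from $1-t$. By convexity of $V$, their cost is at least as large.

Finally, let $Q=\epsilon\downarrow0$. By strong convexity, the finitely many points $x^o(1/\mu_j)$ converge to those just considered. $\square$

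### A.2. Proof of Proposition 3.6.

Take $A=W=H=I_2$, $Q=\epsilon I$, $E_b=0$, and $E_a=\mathrm{diag}(e_1,e_2)$, where $e_1=1/e_2=1+\sqrt2$. For $\lambda=1+\alpha$, the estimator is $x_i=f_ib_i$ with

$$f_i=\Big(1+\alpha e_i^2+\frac{\epsilon\alpha}{1+\alpha}\Big)^{-1}.$$

Hence $0\le f_i\le1$ and

$$f_2-f_1\le\frac{4\sqrt2\,\alpha}{1+6\alpha+\alpha^2}+\epsilon\le\frac1{\sqrt2}+\epsilon.$$

These inequalities are preserved by convex combinations.

For $b=(1,0)$ we have $\sqrt V\ge1+\sqrt2f_1$ and $\hat V\le1$. For $b=(0,e_1)$ we have $\sqrt V\ge1+\sqrt2(1-f_2)$ and $\hat V\le1+\epsilon e_1^2$. The two values of $\sqrt V$ sum to at least $1+\sqrt2-\sqrt2\epsilon$. Since $1+\sqrt2=2\sqrt{\rho_*}$, a small $\epsilon$ proves the claim. $\square$

## Appendix B. Properties of the complex multipliers.

### B.1. Proof of (3.9).

Drop the index $i$. By continuity we may assume $p,q>0$. Put $\psi(s)=sq/\Delta(s)$, and consider the parabola

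$$L(\xi)=\frac{(1-\xi)^2}{(1-m)p}+\frac{\xi^2}{mq},$$

whose vertex is at $\xi=\psi(m)$.

We have $q\beta_1=\mathrm{Re}\,\psi(\mu)$ and $p\beta_0=1-\mathrm{Re}\,\psi(\mu)$. Thus (3.9), divided by $\Delta(\tau)^2$, says that $L(\mathrm{Re}\,\psi(\mu))\le L(\psi(\tau))$. This is equivalent to

$$|\mathrm{Re}\,\psi(\mu)-\psi(m)|\le|\psi(\tau)-\psi(m)|.\tag{B.1}$$

With $s=\kappa\Delta(t_+)/\Delta(t_-)>0$ and $f(z)=sz/(1+sz)$, substitution gives

$$\psi(\Phi(z))=\psi(t_-)+\big(\psi(t_+)-\psi(t_-)\big)f(z).$$

The two cases of (B.1) therefore follow from

$$0\le\mathrm{Re}f(\alpha_0)\le2f(1/3),\qquad0\le1-\mathrm{Re}f(\alpha_0)\le2\big(1-f(3)\big).$$

Since $|\alpha_0|=1$ and $\mathrm{Re}\,\alpha_0=1/3$, these read

$$0\le\frac{s(1+3s)}{3+2s+3s^2}\le\frac{2s}{3+s},\qquad0\le\frac{3+s}{3+2s+3s^2}\le\frac{2}{1+3s}.$$

Both hold because $2(3+2s+3s^2)-(1+3s)(3+s)=3(s-1)^2$. $\square$

### B.2. Proof of Theorem 3.5, part 2.

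We have $\vartheta_0=\delta$ and $\vartheta_{k-j}=\pi-\vartheta_j$. Fix $1\le j\le k$ and let $j'=k+1-j$. Then

$$\vartheta_j-\vartheta_{j-1}=(4-\ell)\delta,\qquad\ell=\frac{k+1}{2k}\Big(\frac1{j(j+1)}+\frac1{j'(j'+1)}\Big)\in(0,1].$$

In particular, the intervals $[t_{j-1},t_j]$ cover $[0,1]$.

Let $\theta$ be the midpoint of $[\vartheta_{j-1},\vartheta_j]$, and let $g=(1-\ell/2)\delta$. Write $t_-=t_{j-1}$, $t_+=t_j$, and $n_\pm=\mu(\theta\pm g)$. Then $n_-=m_j$, and Lemma 3.2 gives $\chi(t_\pm,n_\pm)\le\sec^2\delta$.

In Lemma 3.4 take $\kappa=\kappa_j$, which makes $\Phi(1/3)=n_-$. Since $\Phi(3)<t_+$ and $\chi(t_+,\cdot)$ decreases on $(0,t_+)$, it remains to show that $\Phi(3)\ge n_+$.

From (3.4),

$$d_\pm:=|t_\pm-n_\pm|=\tfrac12\tan\delta\,\sin(\theta\pm g),\qquad d_0:=n_+-n_-=\sin\theta\sin g.$$

Because $(\Phi(z)-t_-)/(t_+-\Phi(z))=\kappa z$, the required inequality is

$$(1+d_0/d_-)(1+d_0/d_+)\le9.$$

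Put $\zeta=\tan g/\tan\delta$ and $\eta=\tan g\cot\theta$. Then $|\eta|<1$ and $d_0/d_\pm=2\zeta/(1\pm\eta)$. The inequality becomes

$$\zeta^2+\zeta+2\eta^2\le2.\tag{B.2}$$

By symmetry assume $j\le j'$. Then $(4j-\frac32)\delta\le\theta\le\pi/2$. Let $a=(\delta/\theta)^2$. Since $\tan s/s$ increases on $(0,\pi/2)$, we have $\eta^2\le a\zeta^2$ and $\zeta\le1-\ell/2$. Furthermore,

$$\ell\ge\frac1{2j(j+1)}\ge\frac{4}{3(4j-3/2)^2}\ge\frac43a.$$

Thus $0<\zeta\le1-\frac23a$. The left side of (B.2) is at most

$$\zeta^2+\zeta+2a\zeta\le2-\tfrac89a^2,$$

as required. $\square$

## Appendix C. Lower bounds for affine estimators.

### C.1. One source.

Let $d=3k+1$ and $a>1$. Take $W=H=I$, $E_a=I$, $E_b=0$, $Q=\epsilon I$, and

$$A=\begin{bmatrix}I_d&0\\0&a\\0&0\end{bmatrix},\qquad\text{so that}\qquad V(x)=\epsilon\|x\|^2+\big(\|Ax-b\|+\|x\|\big)^2.$$

Write $b=(b',b_{d+1},b_{d+2})$. Suppose that $k$ affine estimators achieve the factor $\rho$. The first $d$ coordinates of the $j$th estimator have the form

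$$L_jb'+b_{d+1}r_j+b_{d+2}r_j'+r_j''.$$

Choose a unit vector $u\in\mathbb R^d$ orthogonal to all $3k$ vectors $r_j,r_j',r_j''$, and put $f_j=u^TL_ju$.

For $t\in[0,1]$ and $\beta^2+\gamma^2=1$, consider the measurement

$$b=(\beta u,\ a\gamma t,\ \gamma(1-t)).$$

The point $x=t(\beta u,\gamma)$ shows that $\hat V\le1+\epsilon$. The output $(x',x'')$ of the $j$th estimator satisfies $u^Tx'=\beta f_j$. With $e=|x''-\gamma t|$, the Cauchy–Schwarz and triangle inequalities give

$$\|Ax-b\|\ge\sqrt{1-a^{-2}}\sqrt{\beta^2(1-f_j)^2+\gamma^2(1-t)^2}+e,$$

$$\|x\|\ge\sqrt{\beta^2f_j^2+\gamma^2t^2}-e.$$

Define $\delta\in(0,\pi/2)$ by $\sec^2\delta=\rho(1+\epsilon)/(1-a^{-2})$. It follows that, for all $t$ and $\beta$,

$$\min_jh(f_j,t)\le\sec\delta,\tag{C.1}$$

where

$$h(f,t)=\sqrt{\beta^2(1-f)^2+\gamma^2(1-t)^2}+\sqrt{\beta^2f^2+\gamma^2t^2}.$$

We bound $\delta$ from below. Letting $a\to\infty$ and $\epsilon\to0$ then gives the bounds on $\rho_k$.

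*The case $k=1$.* Take $\beta^2=1/3$. The function $h(f,0)+h(f,1)$ is convex in $f$ and symmetric about $1/2$, where it equals $4/\sqrt3$. Hence $\sec\delta\ge2/\sqrt3$.

*General $k$.* Take $\beta^2=1/2$. Then $h(f,t)$ is the sum of the distances from $(\frac{t+f}2,\frac{t-f}2)$ to $(0,0)$ and $(1,0)$, so its sublevel sets are ellipses. Put

$$D^2=1+2\tan^2\delta,\qquad\tan\delta'=\sin\delta,\qquad X=\frac{1-2f}{D},\qquad Y=\frac{1-2t}{D}.$$

Then $D\cos\delta'=\sec\delta$ and $D\sin\delta'=\tan\delta$. The condition $h(f,t)\le\sec\delta$ becomes

$$\frac{(X+Y)^2}{4\cos^2\delta'}+\frac{(X-Y)^2}{4\sin^2\delta'}\le1,$$

or equivalently $X^2+Y^2-2XY\cos2\delta'\le\sin^22\delta'$.

This forces $|X|\le1$. Writing $X=\cos\theta$ and $Y=\cos\vartheta$ with $\theta,\vartheta\in[0,\pi]$, it factors as

$$\big(\cos2\delta'-\cos(\vartheta+\theta)\big)\big(\cos2\delta'-\cos(\vartheta-\theta)\big)\le0.$$

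Since $\cos(\vartheta+\theta)\le\cos(\vartheta-\theta)$, we obtain $|\vartheta-\theta|\le2\delta'$. Each $f_j$ therefore satisfies (C.1) on a set of $\vartheta$ of length at most $4\delta'\le4\delta$.

As $t$ ranges over $[0,1]$, the angle $\vartheta$ ranges over $[\delta'',\pi-\delta'']$, where $\delta''=\arctan(\sqrt2\tan\delta)\le\sqrt2\,\delta$. Consequently,

$$\pi\le4k\delta+2\sqrt2\,\delta\le(4k+3)\delta.\qquad\square$$

### C.2. Several sources.

The basic example uses two orthonormal bases at $45^\circ$, the configuration of the Clauser–Horne–Shimony–Holt inequality [12]. Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle z,w\rangle=\mathrm{Re}(\bar zw)$. Put

$$\zeta=e^{\mathrm i\pi/4},\qquad\|z\|_1=|\mathrm{Re}\,z|+|\mathrm{Im}\,z|.$$

Consider two scalar sources with $W_l=H_l=1$. The first has residual $\mathrm{Re}\,x-b'$ and bound $|\mathrm{Im}\,x|$. The second has residual $\mathrm{Re}(\zeta x)-b''$ and bound $|\mathrm{Im}(\zeta x)|$.

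Substitute $w=(b'-\bar\zeta b'')/2$ and $z=x-(b'+\bar\zeta b'')/2$. The real-linear map $(b',b'')\mapsto w$ is invertible, and the joint cost of the two sources is

$$g(z,w)=\|w-z\|_1^2+\|\zeta(w+z)\|_1^2.$$

For $j=0,\dots,7$, let $w_j=\zeta^je^{\mathrm i\pi/8}$ and $w_j^\star=(-1)^j\mathrm iw_j$. We use three facts:

$$g(z,w_j)\ge2+2|z|^2,\tag{C.2}$$

$$g(z,w_j)\ge2+\sqrt2-2\sqrt2\,\langle w_j^\star,z\rangle,\tag{C.3}$$

$$g\big(\tan\tfrac\pi8\,w_j^\star,\ w_j\big)=8-4\sqrt2=(2+\sqrt2)/\rho_*.\tag{C.4}$$

The first follows from $\|z\|_1\ge|z|$. For the other two it suffices to take $j=0$, because $g(-\zeta z,\zeta w)=g(z,w)$.

Near $z=0$ we have $g(z,w_0)=2\langle\zeta,w_0-z\rangle^2+2\langle1,w_0+z\rangle^2$. At $z=0$ its value is $2+\sqrt2$ and its gradient is $-2\sqrt2\,\mathrm iw_0$, so convexity gives (C.3). At the point in (C.4), we have $w_0-z=\sec\frac\pi8$ and $\zeta(w_0+z)=\mathrm i\sec\frac\pi8$, which gives the stated value.

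Now take $r=K/2$ copies of this example, with separate unknowns, and let $Q=\epsilon I$. Draw the coordinates of $w\in\mathbb C^r$ independently and uniformly from $\{w_j\}$. Let $w^\star$ be the corresponding vector of the $w_j^\star$.

By (C.4), we can choose $\epsilon>0$, depending only on $\rho$, so that for all these measurements

$$\rho\hat V\le r(8-4\sqrt2)\,\frac{\rho+\rho_*}{2}.$$

Fix an affine estimator, which we may write as an affine map $z=z(w)$. Let $\mathcal A$ be the event that its cost is at most $\rho\hat V$. On $\mathcal A$, (C.2) and (C.3) give

$$\|z\|^2\le r,\qquad\langle w^\star,z\rangle\ge\gamma r,\qquad\text{where }\gamma=(\sqrt2-1)(\rho_*-\rho).$$

Hence $\|w^\star-\gamma z\|^2\le(1-\gamma^2)r$ on $\mathcal A$.

Let $\xi=(w,w^\star)\in\mathbb R^{4r}$, and let $f(\xi)$ be its distance from the graph of $\gamma z(\cdot)$. This graph is an affine subspace of dimension $2r$. We have just shown that $f^2\le(1-\gamma^2)r$ on $\mathcal A$.

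On the other hand, the averages over $j$ of

$$w_j,\quad w_j^\star,\quad w_j^2,\quad(w_j^\star)^2,\quad w_jw_j^\star,\quad\bar w_jw_j^\star$$

all vanish. Thus $\xi$ has mean zero and covariance $\frac12I$, and so $E f^2\ge r$.

It remains to use concentration of the distance from a subspace, an idea familiar from [14]. Suppose $\mathcal A$ is nonempty, and regard $\xi$ as $r$ independent blocks $\xi_l\in\mathbb R^4$. Let $d_T(\xi)$ be the distance from the origin to the convex hull of the vectors $(\mathbf 1_{\xi_l\ne\xi_l'})_{l\le r}$, with $\xi'\in\mathcal A$. Talagrand's inequality for product measures [13, Thm. 4.1.1] states that

$$E\exp(d_T^2/4)\le1/P(\mathcal A).$$

By Jensen's inequality, $E\,d_T^2\le4\log(1/P(\mathcal A))$.

Every block has norm $\sqrt2$, so $\xi$ lies within $2\sqrt2\,d_T(\xi)$ of the convex hull of $\mathcal A$. Since $f$ is convex and 1-Lipschitz,

$$f\le\sqrt{(1-\gamma^2)r}+2\sqrt2\,d_T.$$

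Taking root mean squares gives

$$\log\frac1{P(\mathcal A)}\ge\frac r{32}\Big(1-\sqrt{1-\gamma^2}\Big)^2\ge\frac{\gamma^4K}{256}\ge10^{-4}(\rho_*-\rho)^4K.$$

If a bank achieves $\rho$, then the events $\mathcal A$ of its members cover all outcomes. The bound on its size follows. $\square$
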